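# Monotone Similarity and Noise Stability in Case-based Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case-based prediction is meant for tasks with too many attributes to tabulate. We ask when it can succeed with a number of cases that does not grow with the number of attributes. We allow any *monotone* similarity measure, meaning that an additional match never decreases similarity. The measure may be tuned to the task, but is fixed before the cases are drawn.

For a binary result and independent attributes whose values have probabilities bounded away from zero, we show that arbitrarily small error is possible with boundedly many cases if and only if the task is *noise stable*. Faltings' average match weights determine the best such error up to a factor of two. The lower bound extends to probabilistic networks of bounded degree with probabilities bounded away from zero. For independent uniform attributes, measures that see only *which* attributes match can need exponentially many cases where other monotone measures need a constant number.

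## 1 Introduction

We study the task analyzed by Faltings [7]. A hidden result $X_0\in\{-1,1\}$ is to be predicted from attributes $X=(X_1,\dots,X_n)$, each with finitely many values, at least two. We have $N$ cases, drawn independently from the distribution of $(X,X_0)$. The observation is a further independent draw. We retrieve the most similar case, breaking ties uniformly at random, and copy its result. The probability of a wrong prediction, over both the cases and the observation, is denoted by $err$.

The hope is that this works even when the case base is far too small to estimate the joint distribution. It is shown in [7] that a matching case helps on the average. That leaves open whether a sparse case base contains a good enough case, and whether any reasonable similarity measure would find it.

**Monotone similarity** If every measure is allowed, the question is empty. When $X_0=f(X)$, the measure which tests whether $f(x)=f(z)$ needs one case per class (compare [1]). But it abandons the principle that matching attributes make cases similar. We keep only this principle, a form of Tversky's monotonicity axiom [17].

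**Definition 1.** A *similarity measure* is a real function $s(x,c)$ of an observation $x$ and a case $c=(z,z_0)$. It is *monotone* if replacing an $x_i$ by $z_i$ never decreases it. It is *symmetric* if it ignores $z_0$ and $s(x,z)=s(z,x)$. It may depend on the distribution of $(X,X_0)$ in any way, but not on the $N$ cases drawn.

Weighted Hamming distances give monotone measures. So does every nondecreasing combination of local similarities that are largest on equal values, and so do the average weights of [7].

**Match weights and noise** The answer will be expressed through those weights.

**Definition 2.** The *loss* of a set $S$ of attributes is
$$L(S)=\tfrac12\,E\,\mathrm{Var}(X_0\mid X_S).$$
We write $L_\delta$ for the mean of $L(S)$ when each attribute is left out of $S$ independently with probability $\delta$.

Thus $L(S)$ is the error of a case drawn among those which match the observation on $S$. The average weight of [7] is $W(S)=L(\emptyset)-L(S)$. The loss $L_\delta$ is nondecreasing in $\delta$.

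For independent attributes and $X_0=f(X)$, $L_\delta$ is the probability that $f$ changes when each attribute is redrawn with probability $\delta$. Following Benjamini, Kalai and Schramm [3], we call a family of tasks *noise stable* if $L_\delta\to0$ as $\delta\to0$, uniformly over the family.

**An example** Let the attributes be independent fair signs, with $n$ odd, and let $X_0$ be their majority. Let $u$ count the mismatches with $x_i=1$, and $v$ those with $x_i=-1$. Under the Hamming distance $u+v$, an error of $1/4$ requires exponentially many cases (Section 4).

Now use the distance $\max(u,v)$, which is also monotone. We have
$$n-4\max(u,v)=\sum_i x_iz_i-\Big|\sum_i x_i-\sum_i z_i\Big|.$$
The first term is almost pure noise, but it is only of the same order, $\sqrt n$, as the second. The best of a large constant number of cases should therefore have nearly the same vote total as the observation. Section 3 turns this idea into a proof for all noise stable tasks.

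**Results** Let the attributes be independent, with every value having probability at least $\alpha$.

- Every monotone measure has $err\ge\frac12L_\delta-C(\alpha)\sqrt{\delta\ln(eN)}$. The same holds in networks of bounded degree, with a constant that also depends on the degree (Theorem 4).
- Some symmetric monotone measure has $err\le L_\delta+\epsilon$ once $N$ exceeds a number that depends only on $\alpha,\delta,\epsilon$ (Theorem 9). A bounded case base thus does as well as a match on a random 99% of the attributes, although it is exponentially unlikely to contain that match.
- If the attributes are also uniform, a monotone measure that ignores the matched values can be replaced by a lookup table of size polynomial in $N$, with nearly the same error (Theorem 10).

**Notation** We write $f(x)=E[X_0\mid X=x]$, $\|\cdot\|$ for the $L_2$ norm of a function, and $|\cdot|$ for the Euclidean norm. The vector $x_{-i}$ omits attribute $i$.

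For independent attributes we use two standard facts [15].

- The *Efron–Stein inequality* states that $\mathrm{Var}\,g\le\sum_iE\,\mathrm{Var}(g\mid X_{-i})$.
- There is an orthogonal decomposition $f=\sum_Tf^T$, where $f^T$ depends only on the attributes in $T$ and has mean zero in each of them.

Since $E[f\mid X_S]=\sum_{T\subseteq S}f^T$, we have
$$1-2L(S)=\sum_{T\subseteq S}\|f^T\|^2,\qquad 1-2L_\delta=\sum_T(1-\delta)^{|T|}\|f^T\|^2.\tag{1}$$

## 2 Limits of monotone similarity

In this section the attributes may be dependent. We say that they form an *$(\alpha,\Delta)$-network* if there is an undirected graph on them, of degree at most $\Delta$, such that each $pr(X_i=a\mid x_{-i})$ is at least $\alpha$ and depends only on the neighbours of $i$.

For a directed probabilistic network, this is the moral graph. Independent attributes have $\Delta=0$. Since the distribution is positive, the connected components of any set of attributes are independent given the remaining attributes [16]. In this section, $C$ denotes constants depending only on $\alpha$ and $\Delta$.

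**How much a selection can bias the attributes** For an event $A$ concerning a random case with attributes $z$, put
$$[A]_{i,a}=E\left[\frac{1_A\,1_{z_i=a}}{pr(X_i=a\mid z_{-i})}\right],\qquad b_i(A)=\max_{a,a'}\big([A]_{i,a}-[A]_{i,a'}\big).$$
For independent attributes, $[A]_{i,a}$ is simply $pr(A\mid z_i=a)$. The next lemma combines the usual proof of the level-1 inequality [15] with a dyadic chaining argument.

**Lemma 3.** *Let $U$ be uniform on $[0,1]$, with any joint distribution with the case. Put $B_i(v)=\sup_{u\le v}b_i(\{U\le u\})$. Then $|B(v)|\le Cv\sqrt{\ln(e/v)}$ for $0<v\le1$.*

Proof: First consider one event $A$, of probability $w>0$. Choosing the maximizing pair of values for each $i$, we can write $b_i(A)=E[1_A\xi_i]$. Here $|\xi_i|\le1/\alpha$, $E[\xi_i\mid z_{-i}]=0$, and $\xi_i$ depends only on attribute $i$ and its neighbours.

Colour the graph properly with $\Delta+1$ colours. Within a colour class $I$, the $\xi_i$ are independent and centred given the other attributes. By Jensen's inequality and Hoeffding's lemma,
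$$w\exp\Big(\sum_{i\in I}t_ib_i(A)/w\Big)\le E\exp\Big(\sum_{i\in I}t_i\xi_i\Big)\le\exp\Big(\sum_{i\in I}\frac{t_i^2}{2\alpha^2}\Big).$$
Take $t_i=\alpha^2b_i(A)/w$ and sum over the colours. This gives
$$\sum_ib_i(A)^2\le Cw^2\ln(1/w).$$

For $u\le v$, the interval $[0,u]$ is, up to a null set, a disjoint union of dyadic subintervals of $[0,v]$, at most one of each length $2^{-l}v$. Since $b_i$ is subadditive over disjoint unions,
$$B_i(v)\le\sum_{l\ge0}\Big(\sum_Jb_i(\{U\in J\})^2\Big)^{1/2},$$
where $J$ runs over the $2^l$ dyadic intervals of length $2^{-l}v$. By the triangle inequality,
$$|B(v)|\le C\sum_{l\ge0}2^{-l/2}v\sqrt{\ln(2^l/v)}\le Cv\sqrt{\ln(e/v)}.$$
QED

**Retrieval cannot follow a sensitive result** The following bound also covers a vote among several cases.

**Theorem 4.** *Let the attributes form an $(\alpha,\Delta)$-network and let $s$ be monotone. Let the prediction be any function of the set of the $k$ most similar cases. Then for every $0<\delta\le1$,*
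$$err\ \ge\ \frac{1-\sqrt{1-2L_\delta}}2-Ck\sqrt{\delta\ln(eN)}.$$
*The first term on the right is at least $L_\delta/2$.*

Proof: Give each case an independent uniform random number, and add a tiny multiple of it to $s$. This implements the tie-breaking, preserves monotonicity, and makes the distribution of $s(x,c)$ continuous.

Let $m(x)\in[-1,1]$ be the prediction at $x$, averaged over the case base. We first show that
$$\sum_iE\,\mathrm{Var}(m\mid X_{-i})\le Ck^2\ln(eN).\tag{2}$$
If $k=N$, then $m$ is constant, so assume $k<N$.

For each $x$, apply Lemma 3 to the quantile $U=pr_{c'}(s(x,c')>s(x,c))$, and call the resulting numbers $B_i(x,v)$. Let $V$ be the $k$-th smallest of $N-1$ independent uniform variables, so that $EV=k/N$. Put $\gamma_i(x)=N\,E\,B_i(x,V)$. The function $v\sqrt{\ln(e/v)}$ is concave, so
$$|\gamma(x)|\le Ck\sqrt{\ln(eN)}\quad\text{for every }x.\tag{3}$$

Fix $i$ and $x_{-i}$, and let $x^a$ be the observation with $x_i=a$. We introduce the similarity obtained by letting attribute $i$ always match:
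$$s^*(c)=s(x^{z_i},c)=\max_as(x^a,c).$$
The second equality is monotonicity. For a level $\ell$, let $A^a=\{s(x^a,c)>\ell\}$ and $A^*=\{s^*(c)>\ell\}$.

On the event $z_i=a'$ we have $A^a\subseteq A^{a'}=A^*$. Therefore
$$pr(A^*\setminus A^a)\le\sum_{a'}\big([A^{a'}]_{i,a'}-[A^a]_{i,a'}\big).$$
For the same reason, $[A^a]_{i,a}-[A^{a'}]_{i,a}\ge0$. Adding this quantity to the summand bounds the summand by $b_i(A^{a'})+b_i(A^a)$. There are at most $1/\alpha$ values, and each $A^{a'}$ has probability at most $pr(A^*)$. Hence
$$pr(A^*\setminus A^a)\le\frac2\alpha\sum_{a'}B_i\big(x^{a'},pr(A^*)\big).\tag{4}$$

Suppose that $s(x^a,\cdot)$ and $s^*$ retrieve different sets. Then some case $c_j$ is retrieved by $s^*$ only. Let $\ell_j$ be the $k$-th largest value of $s^*$ among the other cases. At least $k$ other cases beat $c_j$ under $s(x^a,\cdot)$, and $s^*\ge s(x^a,\cdot)$. It follows that
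$$s(x^a,c_j)<\ell_j<s^*(c_j).$$
The level $\ell_j$ is independent of $c_j$, and at this level $pr(A^*)$ is distributed as $V$. By (4) and a union bound over $j$, the two sets differ with probability at most $\frac2\alpha\sum_{a'}\gamma_i(x^{a'})$.

The mean prediction under $s^*$ does not depend on $a$. Thus
$$\mathrm{Var}(m\mid x_{-i})\le\Big(\frac4\alpha\sum_{a'}\gamma_i(x^{a'})\Big)^2\le\frac{16}{\alpha^4}E[\gamma_i^2\mid x_{-i}].$$
Taking expectations, summing over $i$ and using (3) proves (2).

Now let $S$ omit each attribute with probability $\delta$. We may assume $\delta\Delta^2\le\alpha/2$, since otherwise the theorem is trivial for large $C$. The Efron–Stein inequality, applied to the connected components $K$ of the omitted set, gives
$$E\,\mathrm{Var}(m\mid X_S)\le\sum_KE\,\mathrm{Var}(m\mid X_{-K}).$$
Given $X_{-K}$, every configuration of $K$ has probability between $\alpha^{|K|}$ and $1$. Both sides of the Efron–Stein inequality are sums of squared distances to fixed subspaces. Comparison with the uniform distribution on these configurations therefore gives
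$$E\,\mathrm{Var}(m\mid X_{-K})\le\alpha^{-|K|}\sum_{i\in K}E\,\mathrm{Var}(m\mid X_{-i}).$$

At most $\Delta^{2(r-1)}$ connected sets of size $r$ contain $i$, since each is traced by a walk around a spanning tree. Moreover,
$$\sum_{r\ge1}\Delta^{2(r-1)}(\delta/\alpha)^r\le2\delta/\alpha.$$
By (2), the mean of $E\,\mathrm{Var}(m\mid X_S)$ over $S$ is at most $C\delta k^2\ln(eN)$.

Finally, since $|m|\le1$,
$$1-2\,err=E[X_0\,m(X)]\le\|E[X_0\mid X_S]\|+\|m-E[m\mid X_S]\|.$$
The first norm equals $\sqrt{1-2L(S)}$. Averaging over $S$ and applying Jensen's inequality proves the theorem.
QED

For the parity of $d$ independent fair signs, $1-2L_\delta=(1-\delta)^d$. Taking $\delta=4/d$ shows that error $1/4$ with $k=1$ requires $e^{\Omega(d)}$ cases. Exact matching needs $O(2^d)$ cases, so the order $\ln N$ in the theorem is the right one.

## 3 Attaining the weights with independent attributes

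In this section the attributes are independent, and every value has probability at least $\alpha$. All constants, including those in $O(\cdot)$, are absolute.

A function has *differences* $\beta_1,\dots,\beta_n$ if changing attribute $i$ alone never changes it by more than $\beta_i$. In the example, the normalized vote total had bounded $\sum_i\beta_i^2$. We show that every noise stable task has a summary of this kind, and then that a monotone measure can match on such a summary.

**Stable results have bounded differences** We need a form of the Efron–Stein inequality for convex constraints. The ordinary inequality is the case $\beta_i=0$.

**Lemma 5.** *Let $\mathcal C_i$ be the set of functions which change by at most $\beta_i$ when attribute $i$ changes. Let $P_i$ be the nearest-point projection onto $\mathcal C_i$ in $L_2$. For any $h$, the function $g=P_n\cdots P_1h$ lies in every $\mathcal C_i$, and*
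$$\|h-g\|^2\le\sum_i\|h-P_ih\|^2.$$

Proof: By independence, $P_i$ applies the same map $\Pi$ on every line in direction $i$. This map is the projection onto the functions of $X_i$ whose oscillation is at most $\beta_i$. That set of functions is closed under pointwise minimum and maximum.

If $v\le w$, $a=\Pi v$ and $b=\Pi w$, then pointwise
$$(v-\min(a,b))^2+(w-\max(a,b))^2\le(v-a)^2+(w-b)^2.$$
Uniqueness of projections gives $a\le b$. As $\Pi$ also commutes with adding constants, it does not increase distances in the maximum norm.

For $j\ne i$, membership in $\mathcal C_j$ means that lines in direction $i$ which differ only in attribute $j$ are within $\beta_j$ in that norm. So $P_i$ maps $\mathcal C_j$ into itself, and $g$ lies in every $\mathcal C_i$.

Let $P$ be any of the projections and $u$ any function. Put $a=h-Ph$, $b=Ph-Pu$ and $c=u-Pu$. Convexity gives $\langle b,c\rangle\le0$, and hence
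$$\|h-u\|^2+\|h-Ph\|^2-\|h-Pu\|^2=\|a-c\|^2-2\langle b,c\rangle\ge0.$$
Apply this with $P=P_i$ and $u=P_{i-1}\cdots P_1h$, for $i=1,\dots,n$.
QED

**Theorem 6.** *For independent attributes with probabilities at least $\alpha$, and for $0<\delta\le1$ and $0<\epsilon\le1/2$, there is a function $g$ with values in $[-1,1]$ and differences $\beta_i$ such that*
$$\tfrac12\|X_0-g\|^2\le L_\delta+2\epsilon,\qquad\sum_i\beta_i^2\le\epsilon^{-C\ln(1/\alpha)/\delta}.$$

Proof: Let $D=\lceil\delta^{-1}\ln(1/\epsilon)\rceil$ and $h=\sum_{|T|\le D}f^T$. By (1),
$$\|X_0-h\|^2=1-\|h\|^2\le2L_\delta+\epsilon.$$
Put $h_i=h-E[h\mid X_{-i}]$, so that $\sum_i\|h_i\|^2\le D$. The hypercontractive inequality [15, Theorem 10.21] states that a function $u$ whose components all have $|T|\le D$ satisfies $Eu^4\le(9/\alpha)^D\|u\|^4$. Choose
$$\beta_i^2=(9/\alpha)^DD\,\epsilon^{-2}\|h_i\|^2.$$

If $h_i=0$, then $h\in\mathcal C_i$. Otherwise, clip $h_i$ to $[-\beta_i/2,\beta_i/2]$ and add back $E[h\mid X_{-i}]$. The outcome lies in $\mathcal C_i$. Since $|t|-\beta_i/2\le t^2/(2\beta_i)$,
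$$\|h-P_ih\|^2\le\frac{Eh_i^4}{4\beta_i^2}\le\frac{\epsilon^2\|h_i\|^2}{D}.$$

Lemma 5 gives a function $g$ with differences $\beta_i$ and $\|h-g\|\le\epsilon$. As $\|X_0-h\|\le1$, we get $\|X_0-g\|^2\le2L_\delta+4\epsilon$. Clipping $g$ to $[-1,1]$ increases neither this quantity nor the differences. Finally, $\sum_i\beta_i^2\le D^2(9/\alpha)^D\epsilon^{-2}$, which is within the stated bound because $\alpha\le1/2$.
QED

Conversely, the Efron–Stein inequality gives $\sqrt{2L_\delta}\le\|X_0-g\|+\sqrt\delta\,|\beta|$ for every $g$ with differences $\beta_i$. For such attributes, approximation by functions with bounded $|\beta|$ therefore characterizes noise stability.

**A score that rewards matches but selects neutrally** To obtain a monotone measure, we must reward each match by more than it can disturb the summary. The rewards should not distort the results of the selected cases. Put
$$\kappa_i(a,b)=\frac{1_{a=b}}{pr(X_i=a)}-1,\qquad Q(x,z)=\sum_i\theta_i\,\kappa_i(x_i,z_i),$$
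where $\theta_i\ge0$. The score $Q$ is symmetric. Turning a mismatch at $i$ into a match raises it by at least $\theta_i$.

**Lemma 7.** *There is a constant $c$ with the following property. Suppose that $K\ge1/\alpha$, that $1\le\sum_i\theta_i^2\le K$, and that every $\theta_i\le\tau=K^{-c}$. Then there are numbers $\sigma$ and $p\ge e^{-O(K^2)}$, and a set of "typical" observations of probability at least $1-1/K$, such that the sets $A_t(x)=\{z:Q(x,z)\ge\sigma^2+t\}$ satisfy:*

1. *$pr(A_t(x))\le2e^{-t}p$ for typical $x$ and $t\ge0$;*
2. *for every function $\phi$ with $|\phi|\le1$,*
$$E_x\Big[1_{x\text{ typical}}\;\big|p^{-1}E_z[\phi\,1_{A_0(x)}]-E\phi\big|\Big]\le1/K.$$

Proof: The letter $\xi$ denotes any quantity that is $O(K^C\sqrt\tau)$, with constants independent of $c$. Direct calculation gives
$$|\kappa_i|\le K,\qquad E\,\kappa_i(a,X_i)=0,\qquad E[\kappa_i(a,X_i)\kappa_i(b,X_i)]=\kappa_i(a,b).$$
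For random $z$, the covariance of $Q(x,z)$ and $Q(y,z)$ is thus
$$R(x,y)=\sum_i\theta_i^2\kappa_i(x_i,y_i).$$

Put $\sigma^2=E\,R(X,X)=\sum_i\theta_i^2(q_i-1)$, where $q_i$ is the number of values of $X_i$. Then $1\le\sigma\le K$. Let $Z$ be standard normal and $p=pr(Z\ge\sigma)$.

Call $x$ typical if $|R(x,x)-\sigma^2|\le\sqrt\tau$. Call a pair of typical observations *good* if $|R(x,y)|\le\sqrt\tau$. Since $\sum_i\theta_i^4\le\tau^2K$, Hoeffding's inequality shows that for independent random $x,y$, each of these inequalities fails with probability at most $2\exp(-2/(K^3\tau))$. This is at most $\tau p^2$ when $c$ is large.

We estimate the sets by Cramér's change of measure. Fix a good pair, and reweight the distribution of $z$ in proportion to $e^{Q(x,z)+Q(y,z)}$. The attributes remain independent. Expand the exponential in each attribute, and note that the remainders sum to $O(K^3\sum_i\theta_i^3)=O(K^4\tau)$. The normalizing constant is then $e^{\sigma^2+\xi}$. Under the new distribution, the vector
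$$\big(Q(x,z)-\sigma^2,\ Q(y,z)-\sigma^2\big)$$
has mean within $\xi$ of zero and covariance within $\xi$ of $\sigma^2I$.

We use the Berry–Esseen theorem in the plane [4]. For a sum of independent vectors whose total covariance is at least $I/2$, it states that the probability of any convex set is within a constant times the sum of the third absolute central moments of its probability under the Gaussian with the same mean and covariance. Here that sum is $\xi$. That Gaussian is in turn within $\xi$ of $\mathcal N(0,\sigma^2I)$ in total variation.

Let $\psi(r)=e^{-r}1_{r\ge0}$ and
$$\omega=E\,\psi(\sigma Z)=e^{\sigma^2/2}p=\Omega(1/K).$$
The function $\psi(r)\psi(r')$ takes values in $[0,1]$ and has convex superlevel sets. Undoing the reweighting therefore gives
$$pr(A_0(x)\cap A_0(y))=e^{-\sigma^2+\xi}(\omega^2+\xi)=(1+\xi)p^2.$$
For typical $x$, the same argument with the weight $e^{Q(x,z)}$ gives
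$$pr(A_t(x))=e^{-\sigma^2/2-t+\xi}\big(E\,\psi(\sigma Z-t)+\xi\big).$$
The normal density decreases on the positive axis, so $E\,\psi(\sigma Z-t)\le\omega$. This proves the first claim, and also $pr(A_0(x))=(1+\xi)p$.

For the second claim, put $u_x=p^{-1}1_{A_0(x)}-1$. We have $\langle u_x,u_y\rangle=\xi$ for good pairs, and $|\langle u_x,u_y\rangle|\le p^{-2}$ for all pairs. Let $a(x)$ be the sign of $\langle u_x,\phi\rangle$ for typical $x$, and zero otherwise. The quantity to be bounded is
$$\langle E_x\,a(x)u_x,\phi\rangle\le\big(E_{x,y}\,a(x)a(y)\langle u_x,u_y\rangle\big)^{1/2}\le\sqrt{|\xi|+\tau}.$$
This is at most $1/K$ when $c$ is large.
QED

**Matching on a summary** We can now construct the measure.

**Theorem 8.** *Let the attributes be independent with probabilities at least $\alpha$. Let $g$ have values in $[-1,1]$ and differences $\beta_i$, and put $B=\max(1,\sum_i\beta_i^2)$. For $0<\epsilon\le1/2$ there is a symmetric monotone measure with*
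$$err\le\tfrac12\|X_0-g\|^2+\epsilon\qquad\text{whenever}\quad\ln N\ge\Big(\frac B{\alpha\epsilon}\Big)^C.$$

Proof: It suffices to obtain $O(\epsilon)$ in place of $\epsilon$. Put $\zeta=\epsilon^5$ and $\lambda=\ln(1/\zeta)$.

We first turn $g$ into a staircase. For an offset $o\in[0,1)$, let $v=g/\epsilon+o$ and
$$G=\lfloor v\rfloor+\max\Big(0,\ 1-\frac{\lfloor v\rfloor+1-v}{\zeta}\Big).$$
Then $G$ has differences $\beta_i/(\epsilon\zeta)$. By averaging, we can choose $o$ so that the set $F$ on which $G$ is not an integer has probability at most $\zeta$. The integer $\lfloor G\rfloor$ takes at most $3/\epsilon$ values and determines $g$ to within $\epsilon$.

Put $\theta_i=\lambda\beta_i/(\epsilon\zeta)$ and $K=\max(\sum_i\theta_i^2,1/\alpha,1/\zeta)$. Let $H=\{i:\theta_i>K^{-c}\}$, so that $|H|\le K^{2c+1}$.

If $\sum_{i\notin H}\theta_i^2<1$, the Efron–Stein inequality gives $\|g-E[g\mid X_H]\|\le\epsilon$. Hence $L(H)\le\frac12\|X_0-g\|^2+O(\epsilon)$. The measure which tests for an exact match on $H$ then succeeds with $\alpha^{-|H|}\ln(1/\epsilon)$ cases.

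Otherwise, form $Q$ from the attributes outside $H$ and apply Lemma 7 to these attributes. Define
$$s(x,z)=1\quad\text{if}\quad x_H=z_H\ \text{ and }\ Q(x,z)-\lambda|G(x)-G(z)|\ge\sigma^2,$$
and $s(x,z)=0$ otherwise. This measure is symmetric. It is monotone, because a new match at $i\notin H$ raises $Q$ by at least $\theta_i$ and raises the penalty by at most $\theta_i$.

We show that it simulates an exact match on the derived attribute $Y=(X_H,\lfloor G\rfloor)$. Fix $x_H$, and take probabilities over $z$ conditionally on $z_H=x_H$. Let $M(x)=\{z:s(x,z)=1\}$, and let $J(x)$ be the cell $\{z:Y(z)=Y(x)\}$.

Outside $F$, the penalty is zero within a cell and at least $\lambda$ between cells. So for $x\notin F$, the symmetric difference satisfies
$$M(x)\,\triangle\,\big(A_0(x)\cap J(x)\big)\ \subseteq\ A_\lambda(x)\cup\big(A_0(x)\cap F\big).\tag{5}$$
Define
$$d(x)=\big|p^{-1}pr(M(x))-pr(J(x))\big|+\big|p^{-1}E[f1_{M(x)}]-E[f1_{J(x)}]\big|.$$
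Use (5) and the first claim of Lemma 7. Apply the second claim to $1_F$, and to $1_J$ and $f1_J$ for each of the at most $3/\epsilon$ cells $J$. After averaging over $x_H$, we obtain
$$E\big[d(X)\,1_{X\text{ typical},\,X\notin F}\big]\le2(2\zeta+\zeta+\zeta)+6\zeta/\epsilon\le10\epsilon^4.$$
Also, $pr(J(X))<\epsilon^2$ with probability at most $3\epsilon$. By Markov's inequality, all observations outside a set of probability $O(\epsilon)$ satisfy both $pr(J(x))\ge\epsilon^2$ and $d(x)\le\epsilon^3$.

For such an $x$, the means of $f$ over $M(x)$ and over $J(x)$ differ by at most $d(x)/pr(J(x))\le\epsilon$. A random case falls into $M(x)$ with unconditional probability at least $\alpha^{|H|}p\epsilon^2/2$. If
$$N\ge\frac{2\ln(1/\epsilon)}{\alpha^{|H|}p\,\epsilon^2},\tag{6}$$
then some case does so with probability at least $1-\epsilon$. The retrieved case is then distributed as a random case conditioned on $M(x)$.

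The mean prediction $m$ thus satisfies $E\big|m-E[X_0\mid Y]\big|=O(\epsilon)$. Consequently
$$err=\tfrac12\big(1-E[X_0m]\big)\le\tfrac12\big\|X_0-E[X_0\mid Y]\big\|^2+O(\epsilon)\le\tfrac12\|X_0-g\|^2+O(\epsilon).$$
The last step holds because $Y$ determines $g$ to within $\epsilon$. The logarithm of the right side of (6) is polynomial in $K$, and $K$ is polynomial in $B/(\alpha\epsilon)$.
QED

**When boundedly many cases suffice** For a family of tasks, with any numbers of attributes, put
$$e^*=\inf_N\ \sup_{\text{tasks}}\ \inf_{s\text{ monotone}}err,\qquad L^*=\lim_{\delta\to0}\ \sup_{\text{tasks}}L_\delta.$$
Thus $e^*$ is the least error that can be approached with one number of cases for the whole family.

**Theorem 9.** *Let the attributes be independent with probabilities at least $\alpha$.*

1. *For $0<\delta\le1$ and $0<\epsilon\le1/2$, some symmetric monotone measure has $err\le L_\delta+\epsilon$ whenever $\ln N\ge\epsilon^{-C\ln(1/\alpha)/\delta}$.*
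2. *Every family of such tasks with a common $\alpha$ satisfies*
$$\frac{L^*}2\ \le\ \frac{1-\sqrt{1-2L^*}}2\ \le\ e^*\ \le\ L^*.$$

*In particular, $e^*=0$ if and only if the family is noise stable, and $e^*=1/2$ if and only if $L^*=1/2$.*

Proof: The first part follows from Theorems 6 and 8, applied with $\epsilon/3$. Letting $\epsilon$ and $\delta$ tend to zero gives $e^*\le L^*$.

For the lower bound, fix $N$ and apply Theorem 4 with $k=1$ and $\Delta=0$. Take the supremum over the tasks, and let $\delta$ tend to zero.
QED

For instance, weighted majorities of independent fair signs have $L_\delta=O(\sqrt\delta)$ by Peres' theorem [15]. Each of them can therefore be predicted to any fixed accuracy from a constant number of cases.

## 4 Measures that ignore the matched values

The measure proposed in [7] ranks a case by $W(M)$, where $M$ is the set of matching attributes. We call a measure *value-blind* if it depends only on $M$. For uniform attributes, the next theorem justifies the average weights among such measures. It also shows how little any of these measures can do.

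**Theorem 10.** *Let the attributes be independent, with $X_i$ uniform on $q_i$ values. Suppose that a monotone value-blind measure has error $e$ with $N$ cases. For $0<t<1$ there is a set $S$ with*
$$L(S)\le\frac e{1-t},\qquad\prod_{i\in S}q_i\le N^{r(t)}.$$
*Here $r(t)$ depends only on $t$, satisfies $r(t)\le2/t^2$, and tends to $1$ as $t\to1$. Moreover, for $0<\epsilon<1$, retrieval by the average weights has error at most $2e/(1-t)+\epsilon$ with $N^{r(t)}\ln(1/\epsilon)$ or more cases.*

Proof: The match sets of the cases are independent of the observation and of each other. Their distribution $\pi$ includes each $i$ independently with probability $1/q_i$.

The retrieved match set has a density $\phi$ with respect to $\pi$. The value $\phi(M)$ is $N$ times the probability that a case with match set $M$ wins. So $\phi$ is nondecreasing and at most $N$.

Let $\chi_i(M)$ be $1$ if $i\in M$ and $-1/(q_i-1)$ otherwise. Given the observation and $M$, each mismatched attribute is uniform on the remaining values. The retrieved case $z$ therefore satisfies
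$$E[f^T(z)\mid X,M]=f^T(X)\prod_{i\in T}\chi_i(M).\tag{7}$$
It follows that
$$1-2e=\sum_T\lambda_T\|f^T\|^2,\qquad\lambda_T=E_\pi\Big[\phi\prod_{i\in T}\chi_i\Big]\le1.$$

Averaging $\phi\chi_i$ over the membership of $i$ gives $(\phi(M\cup\{i\})-\phi(M\setminus\{i\}))/q_i$, which is nonnegative. Since $|\chi_j|\le1$, we get $|\lambda_T|\le\lambda_{\{i\}}$ for every $i\in T$.

Let $S=\{i:\lambda_{\{i\}}\ge t\}$. Then $\lambda_T\le t$ unless $T\subseteq S$. By (1),
$$1-2e\le1-2L(S)+2tL(S),$$
which is the first inequality.

The retrieved case matches attribute $i$ with probability $\nu=1/q+\lambda(1-1/q)$, where $q=q_i$ and $\lambda=\lambda_{\{i\}}$. Let $d_i(\lambda)$ be the relative entropy of a coin with bias $\nu$ from one with bias $1/q$. Relative entropy from a product distribution is superadditive, so
$$\sum_id_i(\lambda_{\{i\}})\le E_\pi[\phi\ln\phi]\le\ln N.$$

We have $d_i(0)=d_i'(0)=0$ and
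$$d_i''(\lambda)=\frac{q-1}{(1+(q-1)\lambda)(1-\lambda)}.$$
Hence $d_i'(\lambda)\ge\ln(1+(q-1)\lambda)\ge\lambda\ln q$, and so $d_i\ge\frac12t^2\ln q_i$ for $i\in S$. For $t\ge1/2$ and $i\in S$ we also have
$$d_i\ge\nu\ln q-h_2(\nu)\ln2\ge(t-h_2(t))\ln q,$$
where $h_2$ is the binary entropy in bits. These two bounds give the claims about $r(t)$.

With $N^{r(t)}\ln(1/\epsilon)$ or more cases, some case matches on $S$ except with probability $\epsilon$. The match $M$ of largest weight then has $L(M)\le L(S)$. By (7) and (1), the expected product of the predicted and the true result, given $M$, is at least $1-4L(M)$. The error given $M$ is therefore at most $2L(M)$.
QED

We return to the majority example. If $|S|\le n/4$, there are four disjoint sets of that size, and they all have the same weight. Weights of independent attributes are superadditive [7], so $W(S)\le1/8$ and $L(S)\ge3/8$.

By Theorem 10 with $t=1/4$, every monotone value-blind measure thus needs at least $2^{n/128}$ cases to reach error $1/4$. By Theorem 9, a monotone measure that looks at the values needs a constant number.

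## 5 Discussion

Most analyses of nearest neighbour prediction fix the similarity measure. This is true of the asymptotic theorem of Cover and Hart [6], of the average-case analyses in [12, 14], and of the rates in [5]. The closest negative results we know concern local kernels on highly varying functions such as parity [2], or one kernel that must serve a whole class of targets [11]. Theorem 4 holds for each single task, against every monotone measure chosen with full knowledge of that task.

The inequalities of Theorem 9 have the form of those of Cover and Hart. In their setting the task is fixed and the cases eventually fill the attribute space. Here the number of cases is chosen before the number of attributes, and the cases remain arbitrarily sparse.

Theorem 6 is in the spirit of Friedgut's theorem [9], which approximates Boolean functions of bounded total influence by functions of boundedly many variables. Mossel and Neeman [13] describe noise stability in a different way, through correlation with half spaces after random restrictions. Repairing a function one attribute at a time, as in Lemma 5, is familiar from Lipschitz testing [10], and a related $L_2$ inequality for monotone functions appears in [8]. We know of no earlier statement of Theorem 6.

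For [7], the conclusion has two sides. With independent attributes whose probabilities are bounded below, the average weights determine, up to a factor of two, the error that monotone retrieval can reach from a bounded case base. But ranking the cases by these weights can take exponentially more cases than are necessary.

Several questions remain open.

- For a task whose loss becomes small at the scale $\delta$, our lower bound on $N$ is exponential in $1/\delta$ and our upper bound is doubly exponential. We have not closed this gap.
- The measure of Theorem 8 is built from the true distribution, as the exact weights of [7] are. We do not bound the cost of learning or computing it.
- The upper bound is proved only for independent attributes.
- The value-specific weights of [7] need not be monotone, so Theorem 4 does not cover them.
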